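\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newtheorem*{discussion}{Discussion}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathcal R}
\newcommand{\hR}{\widehat{\mathcal R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\mix}{\mathrm{mix}}

\title{Refilled cross validation: competing with full-sample learners using synthetic data instead of stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

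\begin{document}
\maketitle

\begin{abstract}
Cross-validation (CV) scores a learner on fewer points than it is finally trained on, and general guarantees for the refitted model rely on algorithmic stability. We replace stability with an assumption on the data: one can sample from some distribution whose chi-square divergence from the data distribution is at most $\chi^2<\infty$. We introduce a CV scheme that replaces held-out points with synthetic ones. For $M$ arbitrary learners and the squared loss on $[0,1]$, it returns a convex combination of the full-sample fits whose expected risk exceeds the smallest of their expected risks by $O(\chi\log(Mn)/\sqrt n+\log M/n)$. Over finite sample spaces, we prove that the minimax value of this regret has exact order $\min\{1,\chi^2,\chi\log M/\sqrt n\}$. When the conditional label probabilities are bounded away from zero, random labels can serve as the synthetic data, at the cost of refitting for each query point. In contrast, $K$-fold, corrected $K$-fold and leave-one-out selection can lose order $\beta$ with two $\beta$-uniformly stable learners. We also obtain slower rates for selection under any bounded loss, and a bound for risk estimation.
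\end{abstract}

\section{INTRODUCTION}

Since Stone (1974), cross-validation has been the default way to choose among learning algorithms. Each candidate is trained on part of the sample and scored on the rest, and the winner is trained again on all $n$ points. The scores therefore describe a sample size at which the algorithm will not be used. Aghbalou, Portier and Sabourin (2023) show that the resulting bias need not be small, even for uniformly stable algorithms. They prove that the correction of Burman (1989) removes it when the stability parameter is $O(1/n)$, and they deduce a guarantee for model selection. They leave two directions open. One is to cover rules such as nearest neighbors, AdaBoost and the Lasso. The other is to extend the penalization theory of Arlot and Lerasle (2016), whose oracle inequalities have a leading constant close to one.

Both directions lead to the following question.
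\begin{itemize}
\item Given $M$ arbitrary learners and $n$ observations, how closely can one match the best of these learners \emph{trained on all $n$ observations}?
\end{itemize}

Without any assumption the regret can be a positive constant, already for $M=2$ (Theorem~\ref{th:minimax}). We leave the learners unrestricted and put the assumption on the data. We require a source of synthetic observations, which may be a poor model of the real ones. Unlabeled points with random labels are an example, provided that the true labels are noisy. A single synthetic point at a random position in a real sample is then nearly undetectable. Hence no learner can behave very differently, in distribution, on a sample in which a held-out point has been replaced.

\paragraph{Related Work on Selection among Full-Sample Learners.}
Oracle inequalities for CV with arbitrary learners compare with the best learner at a reduced sample size (van der Vaart et al., 2006). Lecu\'e and Mitchell (2012) pass to the refitted model under a stability condition. Under uniform stability $\beta$ (Bousquet and Elisseeff, 2002), the sharp generalization bound of Nguyen-Cung and Nguyen (2026) and a union bound give regret $O(\beta\log M+\sqrt{\log M/n})$. This is uninformative for unstable rules. Nachum et al.\ (2025) and Luo and Barber (2024) prove limitations of $K$-fold estimates and of assumption-free tests of an algorithm's risk, respectively.

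For $M$ fixed functions and the squared loss, the optimal aggregation rate is $\log M/n$ (Tsybakov, 2003). Aggregation without sample splitting is known for projection and affine estimators in Gaussian regression (Leung and Barron, 2006; Dalalyan and Salmon, 2012; Bellec, 2018). Coupled bootstrap and data fission handle arbitrary estimators, but they evaluate them at an increased noise level (Oliveira et al., 2021; Leiner et al., 2021). Garg et al.\ (2021) add randomly labeled points to a training set in order to bound the error of the resulting classifier. We know of no earlier result giving the optimal regret against arbitrary learners at the full sample size.

We borrow three ideas. Hiding synthetic points among real ones comes from sample amplification (Axelrod et al., 2020). Our weights follow the fixed-share rule of Herbster and Warmuth (1998), used in the manner of progressive validation (Blum et al., 1999). Our lower bound uses the classical fact that the decoding threshold of a random code has width of order $\sqrt n$ (Wolfowitz, 1957; Strassen, 1962).

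\paragraph{Contributions and Outline.}
Section~\ref{sec:background} sets the framework. Section~\ref{sec:limits} shows why the usual schemes do not answer the question. In particular, for fixed $K$, the corrected $K$-fold is consistent exactly when the training error is. The main results are in Sections~\ref{sec:minimax} to~\ref{sec:applications}.
\begin{enumerate}
\item For the squared loss on finite sample spaces, we determine the minimax regret up to absolute constants, for all $n$, $M$ and $\chi$ (Theorem~\ref{th:minimax}). For fixed $\chi$ and $\log M\le\sqrt n$ it has order $\log M/\sqrt n$. Competing with learners is thus harder than competing with fixed functions by a factor $\sqrt n$.
\item We introduce \emph{refilled CV}, which uses the learners as black boxes and works on any sample space (Theorem~\ref{th:refill}). For the squared loss and $\chi\ge\log M/\sqrt n$, it attains the minimax rate with $\log(Mn)$ in place of $\log M$.
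\item With noisy labels we remove the need for any additional data, by refitting at each query point (Theorem~\ref{th:labels}). For binary labels, a pilot estimate improves the remainder and gives asymptotically optimal oracle inequalities under a condition on rates (Corollary~\ref{cor:pilot}). We also treat risk estimation (Corollary~\ref{cor:risk}).
\end{enumerate}
Our regret bounds hold in expectation and refer to the learner with the smallest expected risk. The stability bounds quoted above hold with high probability and refer to the best fit on the observed sample.

\section{BACKGROUND, NOTATIONS AND WORKING ASSUMPTIONS}\label{sec:background}

\subsection{Notations}
The sample $\D=(O_1,\dots,O_n)$ consists of independent observations with law $P$ on a space $\mathcal Z$, and $O\sim P$ is independent of everything else. The loss $\ell(g,o)$ of a predictor $g$ takes values in $[0,1]$, and the risk of $g$ is $\R[g]=\int\ell(g,o)\,dP(o)$. By the \emph{squared loss} we mean that $o=(x,y)$, that $y$ and $g(x)$ lie in $[0,1]$, and that $\ell(g,o)=(g(x)-y)^2$.

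We are given $M\ge2$ learners $\A_1,\dots,\A_M$, which map samples to predictors. They are deterministic and measurable, and otherwise arbitrary. The regret of a possibly randomized estimator $\hat g$ is
\[
\Reg(\hat g)=\E\,\R[\hat g]-\min_{m\in[M]}\E\,\R[\A_m(\D)].
\]

For $T,V\subset[n]$, let $\A(T)$ be the fit on the observations indexed by $T$, and let $\hR[g,V]$ be the average loss of $g$ on those indexed by $V$. Partition $[n]$ into $K\ge2$ folds $V_j$ whose sizes differ by at most one, and put $T_j=[n]\setminus V_j$. The $K$-fold and corrected $K$-fold estimates are
\[
\hR_{CV}=\frac1K\sum_{j}\hR[\A(T_j),V_j],\qquad
\hR^{corr}_{CV}=\hR_{CV}+\hR[\A([n]),[n]]-\frac1K\sum_j\hR[\A(T_j),[n]].
\]
A learner is \emph{$\beta$-uniformly stable} if deleting one point from any sample of size at most $n$ changes its loss at every $o$ by at most $\beta$.

\subsection{Synthetic Observations}
Let $Q$ be a distribution on $\mathcal Z$. We write $\chi^2(Q\|P)=\int(dQ/dP-1)^2dP$, with value $+\infty$ unless $Q\ll P$.

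\begin{assumption}\label{ass:Q}
Independent draws from $Q$ are available, and $\chi^2(Q\|P)\le\chi^2$.
\end{assumption}

Our procedure depends on the quality of $Q$ only through the following quantity.

\begin{definition}
We denote by $\tau_n(P,Q)$ the total variation distance between $P^n$ and the law of the sample obtained from $\D$ by replacing a uniformly chosen entry with an independent draw from $Q$.
\end{definition}

\begin{fact}[cf.\ Axelrod et al., 2020]\label{fact:hide}
If $Q\ll P$, then $\tau_n(P,Q)\to0$. If $\chi^2(Q\|P)\le\chi^2$, then $\tau_n(P,Q)\le\chi/(2\sqrt n)$.
\end{fact}
\begin{proof}
Put $h=dQ/dP$. The modified sample has density $n^{-1}\sum_ih(o_i)$ with respect to $P^n$. Hence $\tau_n=\frac12\E|n^{-1}\sum_ih(O_i)-1|$. The two claims follow from the law of large numbers in $L^1$ and from the Cauchy--Schwarz inequality.
\end{proof}

\begin{remark}[Noisy labels]\label{rem:noise}
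Suppose that $P(dy\mid x)\ge\alpha\,\nu(dy\mid x)$ for a known kernel $\nu$. Then $Q=P_X\otimes\nu$ satisfies $\chi^2(Q\|P)\le1/\alpha$. For binary labels with $\PP(Y=1\mid X)\in[a,1-a]$, a fair coin works with $\alpha=2a$. For responses in $[0,1]$ with conditional density at least $\alpha$, the uniform law works. Drawing from $Q$ then requires only unlabeled covariates.
\end{remark}

\section{LIMITS OF K-FOLD AND CORRECTED K-FOLD}\label{sec:limits}

We first show that Burman's correction cannot cover learners that overfit.

\begin{proposition}\label{prop:burman}
Fix a learner $\A$, a distribution $P$ and $K\ge2$. Put
\[
e_{tr}=\limsup_n\E\big|\hR[\A([n]),[n]]-\R[\A([n])]\big|,\qquad
e_{corr}=\limsup_n\E\big|\hR^{corr}_{CV}-\R[\A([n])]\big|.
\]
Then $e_{tr}/K\le e_{corr}\le2e_{tr}$.
\end{proposition}
\begin{proof}
Let $G(T)=\R[\A(T)]-\hR[\A(T),T]$, $\rho_j=|T_j|/n$ and $\zeta_j=\hR[\A(T_j),V_j]-\R[\A(T_j)]$. As in Aghbalou et al.\ (2023), the identity $\hR[\cdot,[n]]=\rho_j\hR[\cdot,T_j]+(1-\rho_j)\hR[\cdot,V_j]$ gives
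\[
\hR^{corr}_{CV}-\R[\A([n])]=-G([n])+\frac1K\sum_j\rho_j\big(G(T_j)+\zeta_j\big).
\]
Here $\E|\zeta_j|\le|V_j|^{-1/2}\to0$, $\rho_j\to1-1/K$ and $|T_j|\to\infty$. The triangle inequality yields both $e_{corr}\le2e_{tr}$ and $e_{tr}\le e_{corr}+(1-1/K)e_{tr}$.
\end{proof}

For example, the corrected $K$-fold is inconsistent for the nearest neighbor rule with noisy labels and nonatomic covariates. The next result concerns selection. It allows any number of folds, including the leave-one-out.

\begin{proposition}\label{prop:cv}
There are absolute constants $c,C>0$ with the following property. Let $K\ge2$ divide $n$ and let $C/n\le\beta\le1/2$. Take the squared loss, with $X$ uniform on $[0,1]$ and $Y$ an independent fair coin. For each of the criteria $\hR_{CV}$ and $\hR^{corr}_{CV}$, there are two $\beta$-uniformly stable learners such that $\A_1(\D)$ is the Bayes predictor, while the minimizer $\hat m$ of the criterion satisfies $\Reg(\A_{\hat m}(\D))\ge c\beta$.
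\end{proposition}

The proof is in Appendix~\ref{app:cv}. For these criteria, then, some form of stability is needed even when the labels are pure noise.

\section{MINIMAX REGRET AGAINST FULL-SAMPLE LEARNERS}\label{sec:minimax}

In this section the loss is the squared loss. For $\chi\in(0,\infty]$, define
\[
\mathfrak R(n,M,\chi)=\sup_{\mathcal Z,\,Q,\,\A_1,\dots,\A_M}\ \inf_{\hat g}\ \sup_{P:\ \chi^2(Q\|P)\le\chi^2}\Reg(\hat g).
\]
The outer supremum is over finite spaces $\mathcal Z=\mathcal X\times\mathcal Y$ of any size, with $\mathcal Y\subset[0,1]$. The estimator may use complete knowledge of $Q$ and of the learners, and unlimited computation. When $\chi=\infty$ there is no constraint on $P$.

\begin{theorem}\label{th:minimax}
For all $n\ge1$, $M\ge2$ and $\chi\in(0,\infty]$,
\[
\frac1{416}\min\Big\{1,\chi^2,\frac{\chi\log M}{\sqrt n}\Big\}\ \le\ \mathfrak R(n,M,\chi)\ \le\ 2\min\Big\{1,\chi^2,\frac{\chi\log M}{\sqrt n}\Big\}.
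\]
The lower bound holds even if the distribution of the covariates is known.
\end{theorem}

\begin{proof}[Sketch of proof]
For the upper bound, the minimax theorem lets us draw $P$ and the index $B$ of the competing learner from a prior. The regret of the posterior mean is at most half the information that one further observation carries about $B$. A change of measure to a sample with one synthetic entry bounds this information by $O(\chi\log M/\sqrt n)$.

For the lower bound, the label is a noisy copy of one of many binary features, and each learner searches its own block of features. For fixed $\chi$, the Bayes risk rises by a constant while the logarithm of the number of features crosses a window of width $O(\sqrt n)$. Somewhere in this window, multiplying the number of features by $M$ must cost order $\min\{1,\log M/\sqrt n\}$. The complete proof is in Appendix~\ref{app:minimax}.
\end{proof}

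For $\chi\le1$ the learners in this construction are uniformly stable, which gives the following consequence.

\begin{corollary}\label{cor:stable}
Let $0<\beta\le1/2$. There are $M$ learners, each $\beta$-uniformly stable for the squared loss, such that every estimator satisfies
\[
\Reg(\hat g)\ge\frac1{416}\min\Big\{\beta,\ \sqrt{\beta/n}\,\log M\Big\}
\]
for some $P$ with binary labels and $\PP(Y=1\mid X)\in[1/4,3/4]$.
\end{corollary}

\begin{discussion}
The case $\chi=\infty$ shows that some assumption is necessary. For fixed $M$, Corollary~\ref{cor:stable} shows that no method achieves the classical regret $O(1/n)$ over $\beta$-uniformly stable learners once $n\beta\to\infty$. The upper bound in Theorem~\ref{th:minimax} comes from duality and gives no practical procedure. The next section provides one.
\end{discussion}

\section{REFILLED CROSS VALIDATION WITH ARBITRARY LEARNERS}\label{sec:refill}

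Fix a number of refits $K\ge1$ and a learning rate $\lambda>0$, and put $\gamma=1/(K+1)$. For a probability vector $w$ on $[M]$ and a loss vector $c\in[0,1]^M$, the fixed-share update and the mix loss are
\[
\Phi_c(w)_m=(1-\gamma)\frac{w_me^{-\lambda c(m)}}{\sum_jw_je^{-\lambda c(j)}}+\frac\gamma M,
\qquad
\mix_\lambda(w,c)=-\frac1\lambda\log\sum_jw_je^{-\lambda c(j)}.
\]
Let $w^0$ be the uniform vector, and define
\begin{equation}\label{eq:weights}
W(c_1,\dots,c_K)=\frac1{K+1}\sum_{k=0}^K\Phi_{c_1}\circ\Phi_{c_2}\circ\dots\circ\Phi_{c_k}(w^0).
\end{equation}
The term $k=0$ is $w^0$. The losses are processed backward, so that $c_1$ comes last.

\begin{definition}[Refilled CV]
Set $\D_0=\D$. For $t=1,\dots,K$:
\begin{enumerate}
\item choose a position uniformly in $[n]$, and let $Z_t$ be the entry of $\D_{t-1}$ at that position;
\item replace this entry with a new draw from $Q$, and call the result $\D_t$;
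\item train each learner on $\D_t$ and record $c_t(m)=\ell(\A_m(\D_t),Z_t)$.
\end{enumerate}
Return $\hat w=W(c_1,\dots,c_K)$.
\end{definition}

Positions are drawn independently, and $Z_t$ is scored even when it is itself synthetic. Every training set has exactly $n$ points. The weights are then applied to the fits on the original data. We either average them, $\hat g=\sum_m\hat w_m\A_m(\D)$, or select $\A_{\hat m}(\D)$ with $\hat m$ drawn from $\hat w$. Each learner is fitted $K+1$ times.

\begin{theorem}\label{th:refill}
Let $\tau\ge\tau_n(P,Q)$ and
\begin{equation}\label{eq:Delta}
\Delta=\tau\log\big(M(K+1)\big)+\frac{\log(eM)}K.
\end{equation}
For arbitrary learners and any loss with values in $[0,1]$,
\[
\E\,\mix_\lambda\Big(\hat w,\big(\ell(\A_j(\D),O)\big)_{j\in[M]}\Big)\le\min_m\E\,\R[\A_m(\D)]+\frac\Delta\lambda+2\tau.
\]
\end{theorem}

\begin{proof}[Sketch of proof]
The regret of one update against learner $m$ is at most the decrease of $-\log w_m$, plus $1/K$. Online learning sums this inequality over rounds and controls the average round. We need to control the last one. The weights before the last update are computed from $\D_1$ by the same rule that computes the final weights from $\D_0$, with one step fewer. The laws of $\D_0$ and $\D_1$ are $\tau$-close, and $-\log w_m$ is bounded. The expected decrease is therefore small, up to the difference of one step, which averaging over $k$ removes. The complete proof is in Appendix~\ref{app:refill}.
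\end{proof}

\begin{corollary}\label{cor:losses}
In the setting of Theorem~\ref{th:refill}, the following hold.
\begin{enumerate}
\item[(a)] For the squared loss and $\lambda=1/2$, we have $\Reg(\hat g)\le2\Delta+2\tau$. In particular, under Assumption~\ref{ass:Q},
\[
\Reg(\hat g)\le\frac{\chi\log\big(eM(K+1)\big)}{\sqrt n}+\frac{2\log(eM)}K.
\]
\item[(b)] For any loss with values in $[0,1]$ and $\lambda=\sqrt{8\Delta}$, we have $\Reg(\A_{\hat m}(\D))\le\sqrt{\Delta/2}+2\tau$.
\item[(c)] Fix a predictor $g^*$ and put $\mathcal E(g)=\R[g]-\R[g^*]$. Assume the Bernstein condition $\E(\ell(g,O)-\ell(g^*,O))^2\le\kappa\,\mathcal E(g)$ for every output $g$ of the learners, with $\kappa\ge1$. Then, for $\lambda<1/\kappa$,
\[
(1-\lambda\kappa)\,\E\,\mathcal E(\A_{\hat m}(\D))\le\min_m\E\,\mathcal E(\A_m(\D))+\frac\Delta\lambda+2\tau.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorem~\ref{th:refill} with the corresponding items of Lemma~\ref{lem:mix}, using that $O$ is independent of $(\D,\hat w)$. The second bound in (a) follows from Fact~\ref{fact:hide}.
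\end{proof}

\begin{discussion}
In (a), the procedure does not need to know $\chi$. With $K=n$ and $\chi\ge\log M/\sqrt n$, its regret is within a factor $O(1+\log n/\log M)$ of $\mathfrak R(n,M,\chi)$. In this range it is therefore minimax up to a constant when $M\ge n$. For fixed $\chi$, the same rate holds with $K=\lceil\sqrt n\rceil$.

Item (c) applies to the squared loss with $\kappa=4$ and $g^*$ the regression function. For fixed $\chi$ it selects a single full-sample fit with remainder $O(\log(Mn)/\sqrt n)$, whatever the learners. By Proposition~\ref{prop:cv}, the usual criteria can have a remainder of order $\beta$, which is polynomially larger when $\beta\ge n^{-1/2+\varepsilon}$ and $M$ is fixed.
\end{discussion}

\section{APPLICATION TO NOISY LABELS AND RISK ESTIMATION}\label{sec:applications}

\subsection{Refilling without Additional Data}
Let $o=(x,y)$, and assume that the loss depends on $g$ only through $g(x)$. Suppose that we can draw labels from a kernel $\nu(\cdot\mid x)$, but that we have no unlabeled covariates. The query point can then supply the one spare covariate that is needed.

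To predict at $x$, draw $\tilde Y\sim\nu(\cdot\mid x)$ and insert $(x,\tilde Y)$ in $\D$ at a uniformly random position. On this list of $n+1$ points, repeat the following for $t=1,\dots,K$:
\begin{enumerate}
\item choose a position uniformly, and let $c_t(m)$ be the loss at that point of $\A_m$ trained on the other $n$ points;
\item redraw the label of the chosen point from $\nu$, keeping its covariate.
\end{enumerate}
Set $\hat w(x)=W(c_1,\dots,c_K)$ and $\hat g(x)=\sum_m\hat w_m(x)\A_m(\D)(x)$.

\begin{theorem}\label{th:labels}
Assume that $\chi^2(P_X\otimes\nu\,\|\,P)\le\chi^2$, and define $\Delta$ by \eqref{eq:Delta} with $\tau=\chi/(2\sqrt{n+1})$. For arbitrary learners, the squared loss and $\lambda=1/2$,
\[
\Reg(\hat g)\le\frac{\chi\log\big(M(K+1)\big)}{\sqrt{n+1}}+\frac{2\log(eM)}K.
\]
For any loss with values in $[0,1]$ and $\lambda=\sqrt{8\Delta}$, predicting $\A_{\hat m}(\D)(x)$ with $\hat m$ drawn from $\hat w(x)$ has regret at most $\sqrt{\Delta/2}$.
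\end{theorem}

The proof is in Appendix~\ref{app:refill}. Consider binary labels with $\eta(x)=\PP(Y=1\mid X=x)\in[1/4,3/4]$. By Remark~\ref{rem:noise}, fair coins and $K=\lceil\sqrt n\rceil$ give squared-loss regret $O(\log(Mn)/\sqrt n)$ from the sample alone. This holds for any family of learners, including nearest neighbors, boosting and the Lasso with predictions clipped to $[0,1]$. By Corollary~\ref{cor:stable} with $\beta=1/2$, no method improves on the order $\min\{1,\log M/\sqrt n\}$ for all families.

A better kernel can be learned from the sample itself, without taking any data away from the learners.

\begin{corollary}\label{cor:pilot}
Take the squared loss and binary labels with $\eta\in[a,1-a]$, $a>0$. Let $\tilde\eta$ be any $[0,1]$-valued estimate built from the first $\lfloor n/2\rfloor$ observations, and put $e_n=\E(\tilde\eta(X)-\eta(X))^2$. Run the procedure above with $\nu(\cdot\mid x)=\mathrm{Bernoulli}(\tilde\eta(x))$, $K=n$ and $\lambda=1/2$. Keep the first $\lfloor n/2\rfloor$ observations in every training set, and insert and choose positions only among the remaining ones. Then
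\[
\Reg(\hat g)\le2\sqrt{\frac{e_n}{an}}\,\log\big(M(n+1)\big)+\frac{2\log(eM)}n.
\]
\end{corollary}
\begin{proof}
Condition on the first $\lfloor n/2\rfloor$ observations. Each learner becomes a fixed function of the other $\lceil n/2\rceil$, and
\[
\chi^2(P_X\otimes\nu\,\|\,P)=\int\frac{(\tilde\eta-\eta)^2}{\eta(1-\eta)}\,dP_X\le\frac2a\int(\tilde\eta-\eta)^2dP_X.
\]
Apply Theorem~\ref{th:labels} against each fixed $m$, take expectations, and use Jensen's inequality.
\end{proof}

\begin{discussion}
Let $a$ be fixed and let $M$ grow at most polynomially in $n$. Suppose that the best expected excess risk among the learners is at least $n^{-s}$ with $s<1$, and that $e_n\le n^{-s'}$ with $s'>2s-1$. The remainder is then negligible, and the expected excess risk of $\hat g$ is at most $1+o(1)$ times the best one. This is the type of guarantee sought from $K$-fold penalization. For $s<1/2$, the constant pilot $\tilde\eta=1/2$ suffices.
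\end{discussion}

\subsection{Risk Estimation}
Consider a single learner $\A$ and the grid $v_m=(m-1)/K$, $m\in[K+1]$. Run the refilled CV of Section~\ref{sec:refill} with $\lambda=1/2$ and $c_t(m)=(v_m-\ell(\A(\D_t),Z_t))^2$. Put $\hR=\sum_m\hat w_mv_m$.

\begin{corollary}\label{cor:risk}
Under Assumption~\ref{ass:Q}, for any learner and any loss with values in $[0,1]$,
\[
\E\big(\hR-\R[\A(\D)]\big)^2\le\mathrm{Var}\big(\R[\A(\D)]\big)+\frac{\chi\log\big(e(K+1)^2\big)}{\sqrt n}+\frac{2\log\big(e(K+1)\big)}K+\frac1{4K^2}.
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:refill} to the learners $\D\mapsto(\A(\D),v_m)$ and the loss $((g,v),o)\mapsto(v-\ell(g,o))^2$. With $L=\ell(\A(\D),O)$, Lemma~\ref{lem:mix}(a) gives $\E(\hR-L)^2\le\E(v_m-L)^2+2\Delta+2\tau$ for every $m$. Subtracting $\E\,\mathrm{Var}(L\mid\D)$ from both sides replaces $L$ with $\R[\A(\D)]$. Choose $v_m$ within $1/(2K)$ of $\E\,\R[\A(\D)]$ and use Fact~\ref{fact:hide}.
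\end{proof}

For fixed $\chi$ and $K=\lceil\sqrt n\rceil$, the estimate is consistent whenever the variance of the risk tends to zero. No regularity of the learning curve is required.

\section{CONCLUSION}
A sampler with finite chi-square divergence, or noise in the labels, can replace stability when the goal is to match the best expected risk at the full sample size. For the squared loss we found the exact minimax order, and a black-box scheme that attains it up to a logarithm when $\chi\ge\log M/\sqrt n$. Three questions remain. For general bounded losses our rate is $n^{-1/4}$ up to logarithms, and we do not know whether it is optimal. We also do not know whether order $\sqrt n$ refits are necessary for the optimal rate. Finally, Corollary~\ref{cor:stable} has no matching upper bound for intermediate values of $\beta$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
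\item Aghbalou, A., Portier, F. and Sabourin, A. (2023). On the bias of K-fold cross validation with stable learners. \emph{AISTATS}. arXiv:2202.10211.
\item Arlot, S. and Lerasle, M. (2016). Choice of $V$ for $V$-fold cross-validation in least-squares density estimation. \emph{JMLR}.
\item Axelrod, B., Garg, S., Sharan, V. and Valiant, G. (2020). Sample amplification: increasing dataset size even when learning is impossible. \emph{ICML}.
\item Bellec, P. (2018). Optimal bounds for aggregation of affine estimators. \emph{Ann. Statist.}
\item Blum, A., Kalai, A. and Langford, J. (1999). Beating the hold-out: bounds for K-fold and progressive cross-validation. \emph{COLT}.
\item Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. \emph{JMLR}.
\item Burman, P. (1989). A comparative study of ordinary cross-validation, $v$-fold cross-validation and the repeated learning-testing methods. \emph{Biometrika}.
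\item Dalalyan, A. and Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. \emph{Ann. Statist.}
\item Garg, S., Balakrishnan, S., Kolter, J. Z. and Lipton, Z. (2021). RATT: leveraging unlabeled data to guarantee generalization. \emph{ICML}.
\item Herbster, M. and Warmuth, M. (1998). Tracking the best expert. \emph{Machine Learning}.
\item Lecu\'e, G. and Mitchell, C. (2012). Oracle inequalities for cross-validation type procedures. \emph{Electron. J. Stat.}
\item Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2021). Data fission: splitting a single data point. arXiv:2112.11079.
\item Leung, G. and Barron, A. (2006). Information theory and mixing least-squares regressions. \emph{IEEE Trans. Inform. Theory}.
\item Luo, Y. and Barber, R. F. (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.
\item Nachum, I., Urbanke, R. and Weinberger, T. (2025). The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.
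\item Nguyen-Cung, T. and Nguyen, B. T. (2026). Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870.
\item Oliveira, N., Lei, J. and Tibshirani, R. J. (2021). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447.
\item Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.}
\item Stone, M. (1974). Cross-validatory choice and assessment of statistical predictions. \emph{J. R. Stat. Soc. B}.
\item Strassen, V. (1962). Asymptotische Absch\"atzungen in Shannons Informationstheorie. \emph{Trans. Third Prague Conf. Information Theory}.
\item Tsybakov, A. (2003). Optimal rates of aggregation. \emph{COLT}.
\item van der Vaart, A., Dudoit, S. and van der Laan, M. (2006). Oracle inequalities for multi-fold cross validation. \emph{Statistics \& Decisions}.
\item Wolfowitz, J. (1957). The coding of messages subject to chance errors. \emph{Illinois J. Math.}
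\end{list}

\appendix

\section{MAIN TOOLS}

If $f$ takes values in an interval of length $L$, then $|\int f\,d\mu-\int f\,d\mu'|\le L\,\TV(\mu,\mu')$. We also use Pinsker's inequality $\TV^2\le\mathrm{KL}/2$ and the following standard properties of the mix loss.

\begin{lemma}\label{lem:mix}
For $c\in[0,1]^M$, the function $w\mapsto\mix_\lambda(w,c)$ is convex with values in $[0,1]$. Moreover:
\begin{enumerate}
\item[(a)] if $c(m)=(u_m-y)^2$ with $u_m,y\in[0,1]$, then $(\sum_mw_mu_m-y)^2\le\mix_{1/2}(w,c)$;
\item[(b)] $\sum_mw_mc(m)\le\mix_\lambda(w,c)+\lambda/8$;
\item[(c)] if $\lambda\le1$, $c^*\in[0,1]$ and $x_m=c(m)-c^*$, then $\sum_mw_m(x_m-\lambda x_m^2)\le\mix_\lambda(w,c)-c^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
The mix loss lies between $\min c$ and $\max c$, and it is convex because $-\log$ is. Item (a) follows from the concavity of $u\mapsto e^{-(u-y)^2/2}$ on $|u-y|\le1$. Item (b) is Hoeffding's lemma. For (c), use $-\log z\ge1-z$ and the inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$.
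\end{proof}

\begin{lemma}[Minimax theorem]\label{lem:sion}
Let $F\subset\mathbb R^d$ be compact and convex, and let $(r_\theta)$ be any family of continuous convex functions on $F$. Suppose that $\min_{f\in F}\sum_\theta\pi(\theta)r_\theta(f)\le\varepsilon$ for every finitely supported probability $\pi$. Then some $f\in F$ satisfies $r_\theta(f)\le\varepsilon$ for all $\theta$.
\end{lemma}
\begin{proof}
For a finite family this is the minimax theorem (Sion, 1958). The compact sets $\{r_\theta\le\varepsilon\}$ thus have the finite intersection property.
\end{proof}

\section{INTERMEDIATE RESULTS}

The first lemma controls the last round of fixed share along a chain that is nearly stationary for one step.

\begin{lemma}\label{lem:last}
Let $S_0$ be a random state. For $t\ge1$, let the pair $(S_t,c_t)$, with $c_t\in[0,1]^M$, be drawn given the past from a fixed Markov kernel evaluated at $S_{t-1}$. Assume that the laws of $S_0$ and $S_1$ are within total variation $\tau$. Then, for every $m$ and with $\Delta$ as in \eqref{eq:Delta},
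\[
\E\Big[\mix_\lambda\big(W(c_2,\dots,c_{K+1}),c_1\big)-c_1(m)\Big]\le\Delta/\lambda.
\]
\end{lemma}
\begin{proof}
For $k\ge0$, put
\[
w^k=\Phi_{c_1}\circ\dots\circ\Phi_{c_k}(w^0),\qquad
\tilde w^k=\Phi_{c_2}\circ\dots\circ\Phi_{c_{k+1}}(w^0),
\]
with $\tilde w^0=w^0$. Then $w^{k+1}=\Phi_{c_1}(\tilde w^k)$. Dropping the term $\gamma/M$ from the update gives
\[
w^{k+1}_m\ge(1-\gamma)\,\tilde w^k_m\exp\big\{\lambda\,\mix_\lambda(\tilde w^k,c_1)-\lambda c_1(m)\big\}.
\]
Since $-\log(1-\gamma)=\log(1+1/K)\le1/K$, we obtain
\begin{equation}\label{eq:step}
\lambda\big(\mix_\lambda(\tilde w^k,c_1)-c_1(m)\big)\le-\log\tilde w^k_m+\log w^{k+1}_m+1/K.
\end{equation}

Let $u_k(s)$ be the expectation of $-\log w^k_m$ for the chain started at $s$. All weights lie in $[\gamma/M,1]$, so $0\le u_k\le\log(M/\gamma)$. Because the kernel does not depend on $t$,
\[
\E[-\log\tilde w^k_m]=\E\,u_k(S_1)\le\E\,u_k(S_0)+\tau\log(M/\gamma).
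\]
The expectation of the left side of \eqref{eq:step} is therefore at most
\[
\E\,u_k(S_0)-\E\,u_{k+1}(S_0)+\tau\log(M/\gamma)+1/K.
\]
Average over $k=0,\dots,K$. The differences telescope, with $u_0=\log M$ and $u_{K+1}\ge0$, so the average is at most $\Delta$. Finally, $W(c_2,\dots,c_{K+1})$ is the average of $\tilde w^0,\dots,\tilde w^K$, and the mix loss is convex in the weights.
\end{proof}

The second lemma bounds the information carried by the last observation.

\begin{lemma}\label{lem:info}
Let $\mathcal Z$ be finite and $\chi<\infty$. Let $(P,B)$ be a random pair taking finitely many values, with $B\in[M]$ and $\chi^2(Q\|P)\le\chi^2$. Given $(P,B)$, let $O_0,\dots,O_n$ be independent with law $P$. Then
\[
I(B;O_0\mid O_1,\dots,O_n)\le\frac{\chi(\log M+\sqrt2)}{\sqrt{n+1}}.
\]
\end{lemma}
\begin{proof}
Let $q(\cdot\mid o_0,\dots,o_n)$ be the posterior law of $B$, defined arbitrarily on samples of probability zero. Put $U=-\log q(B\mid O_0,\dots,O_n)$, so that $\E U=H(B\mid O_0,\dots,O_n)$. Let $\tilde O\sim Q$ be independent of everything else, and let $h=dQ/dP$, which is a random function. Entropy is at most cross-entropy, so
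\[
H(B\mid O_1,\dots,O_n)\le\E\big[-\log q(B\mid\tilde O,O_1,\dots,O_n)\big]=\E[h(O_0)U].
\]
The equality is a change of measure given $(P,B)$. Subtract $\E U$ and use the symmetry of $U$ in the observations:
\[
I(B;O_0\mid O_1,\dots,O_n)\le\E\Big[\frac{U}{n+1}\sum_{i=0}^n\big(h(O_i)-1\big)\Big]\le\frac{\chi\,\|U\|_2}{\sqrt{n+1}}.
\]
The last step is the Cauchy--Schwarz inequality, since the summands are centered and independent given $P$.

It remains to bound $\|U\|_2$. Writing $q_m$ for the posterior weights, for $t\ge0$ we have
\[
\PP(U>\log M+t)=\E\sum_mq_m\mathbf 1\{q_m<e^{-t}/M\}\le e^{-t}.
\]
Hence $\|U\|_2\le\log M+\sqrt2$.
\end{proof}

We now describe the model used for the lower bound. Let $\xi\in\{-1,0,1\}$ have probability mass function $p$ and mean $r$. Let $X$ be uniform on $\{-1,1\}^N$ and independent of $\xi$. Under $P_j$, $j\in[N]$, set
\[
V=\xi X_j,\qquad Y=(1+V)/2.
\]
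The regression function is $(1+rx_j)/2$. Put $\bar p(v)=(p(v)+p(-v))/2$ and $\iota=\log(p(\xi)/\bar p(\xi))$. Write $\mu=n\E\iota$ and $\sigma^2=n\,\mathrm{Var}(\iota)$. Note that $\mu=n\,\mathrm{KL}(p\|\bar p)\ge0$.

Let $j^*$ be uniform on $[N]$, and draw $n$ observations from $P_{j^*}$. The posterior weights of $j^*$ are
\[
\pi_j\propto L_j=\prod_{i=1}^n\frac{p(V_iX_{ij})}{\bar p(V_i)}.
\]
The covariate of a new observation is independent of $j^*$ and of the sample. The Bayes estimator is therefore $x\mapsto(1+r\sum_j\pi_jx_j)/2$. The coordinates of $X$ are orthonormal and $\E\sum_j\pi_j^2=\E\pi_{j^*}$, so its average excess risk is
\begin{equation}\label{eq:bayes}
\frac{r^2}4\,\E\sum_j\big(\pi_j-\mathbf 1\{j=j^*\}\big)^2=\frac{r^2}4\,b(N),\qquad b(N)=1-\E\pi_{j^*}.
\end{equation}

\begin{lemma}\label{lem:window}
For every $M\ge2$ there is an integer $k\ge0$ such that
\[
b(M^{k+1})-b(M^k)\ge\frac1{26}\min\Big\{1,\frac{\log M}\sigma\Big\},
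\]
where the minimum equals $1$ if $\sigma=0$.
\end{lemma}
\begin{proof}
The variable $\Lambda=\log L_{j^*}$ is a sum of $n$ independent copies of $\iota$. By Chebyshev's inequality, $\PP(|\Lambda-\mu|>3\sigma)\le1/9$.

Each $L_j$ with $j\ne j^*$ has mean one, and $1-\pi_{j^*}\le e^{-\Lambda}\sum_{j\ne j^*}L_j$. Therefore
\[
b(N)\le1/9+Ne^{-(\mu-3\sigma)}.
\]
Since $1/9+e^{-3}\le1/6$, we get $b(N)\le1/6$ whenever $\log N\le\mu-3\sigma-3$. Also $b(1)=0$.

For the other direction, let $\bar\E$ refer to the law under which the $V_i$ have distribution $\bar p$ and are independent of the covariates. Then $L_j$ is the density of $P_j^n$ with respect to this law. With $t=\mu+3\sigma$,
\[
\E\pi_{j^*}\le\frac19+\frac1N\sum_j\bar\E\big[L_j\pi_j\mathbf 1\{L_j\le e^t\}\big]\le\frac19+\frac{e^t}N.
\]
Thus $b(N)\ge5/6$ whenever $\log N\ge\mu+3\sigma+3$.

Take $k_0=\max\{0,\lfloor(\mu-3\sigma-3)/\log M\rfloor\}$ and $k_1=\lceil(\mu+3\sigma+3)/\log M\rceil$. Then $b(M^{k_1})-b(M^{k_0})\ge2/3$. Since $\log M\ge\log2$,
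\[
1\le k_1-k_0\le2+\frac{6(\sigma+1)}{\log M}\le17\max\Big\{1,\frac\sigma{\log M}\Big\}.
\]
One of the $k_1-k_0$ increments is at least their average, which proves the claim.
\end{proof}

\section{DETAILED PROOFS}

\subsection{Proof of Proposition~\ref{prop:cv}}\label{app:cv}
Put $b=\beta/2\le1/4$, $v=\sqrt b/20$, $\varepsilon_i=2Y_i-1$ and $\bar\varepsilon=n^{-1}\sum_i\varepsilon_i$. Predicting $1/2+d$ instead of $1/2$ changes the loss at observation $i$ by $d^2-d\varepsilon_i$, and it has excess risk $d^2$. For each learner below, deleting one point moves the predictions by at most $b$, so the learner is $\beta$-uniformly stable.

\paragraph{Corrected $K$-fold.}
Let $\A_1\equiv1/2$. On fewer than $n$ points, let $\A_2\equiv1/2+v$. On $n$ points, let $\A_2$ predict $1/2+v+b\varepsilon_i$ at $X_i$, using the first such index in case of ties, and $1/2+v$ elsewhere. For each learner all fold fits are the same constant, so $\hR^{corr}_{CV}$ equals the training error. Almost surely, the criterion of $\A_2$ minus that of $\A_1$ is
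\[
v^2+b^2-b-(1-2b)v\bar\varepsilon.
\]
This is negative when $\bar\varepsilon\ge0$. The regret is therefore at least $v^2/2$.

\paragraph{$K$-fold with large folds.}
Let $s=n/K$, and assume that $sb\ge v$. Put $d(T)=\min\{v,b(n-|T|)\}$, $\A_1(T)\equiv1/2+d(T)$ and $\A_2(T)\equiv1/2+v-d(T)$. On the training folds, $\A_1\equiv1/2+v$ and $\A_2\equiv1/2$. Hence $\A_2$ is selected when $\bar\varepsilon\le0$, and the regret is at least $v^2/2$.

\paragraph{$K$-fold with small folds.}
Assume that $sb<v$, so that $K>20n\sqrt b\ge20n\beta$. Below, the $o(1)$ terms tend to zero as $n\beta\to\infty$, uniformly in the other parameters. Let $\A_1\equiv1/2$ and
\[
\A_2(T)\equiv\frac12+2v+b\sqrt s\,\sin\Big(\frac1{\sqrt s}\sum_{i\in T}\varepsilon_i\Big).
\]
This prediction lies in $[1/2+v,1/2+3v]$. Put $u_j=s^{-1/2}\sum_{i\in V_j}\varepsilon_i$ and $\theta=\sum_ju_j$. The criterion of $\A_2$ minus that of $\A_1$ is at most
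\begin{equation}\label{eq:cvdiff}
9v^2-2v\bar\varepsilon-bZ,\qquad Z=\frac1K\sum_ju_j\sin(\theta-u_j).
\end{equation}
The $u_j$ are independent and symmetric, with unit variance and characteristic function $\cos^s(t/\sqrt s)$. Hence $\E[u_j\cos u_j]=0$ and
\[
\omega:=\E[u_j\sin u_j]=\sqrt s\,\sin(1/\sqrt s)\cos^{s-1}(1/\sqrt s)\ge\frac{\sin1}2>\frac25.
\]
Expanding the sine and applying Chebyshev's inequality gives $Z=-\omega\cos\theta+o_\PP(1)$.

Since $|\cos x|\le e^{-x^2/5}$ for $|x|\le2$, both $|\E\cos\theta|$ and $|\E\cos2\theta|$ are at most $e^{-K/5}$. The negative part of $\cos\theta$ thus satisfies
\[
\E(\cos\theta)_-\ge\tfrac12\big(\E\cos^2\theta-\E\cos\theta\big)=\tfrac14-o(1).
\]
It follows that $\PP(\cos\theta\le-1/8)\ge1/8-o(1)$. Moreover, $v\bar\varepsilon/b=o_\PP(1)$ and $9v^2/b=9/400<1/20$. So \eqref{eq:cvdiff} is negative with probability at least $1/8-o(1)$. For $C$ large enough, the regret is at least $v^2/10$. \qed

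\subsection{Proof of Theorem~\ref{th:minimax} and Corollary~\ref{cor:stable}}\label{app:minimax}

\paragraph{Upper bound.}
The regret is always at most $1$, so assume that $\chi<\infty$.

We first prove the bound $\chi^2$. Let $\eta_P$ and $\eta_Q$ be the regression functions under $P$ and $Q$, with $\eta_Q=1/2$ outside the support of $Q_X$. With $h=dQ/dP$, we have $\E_P[h\,(\eta_Q(X)-Y)\mid X]=0$. Hence
\[
\eta_Q(X)-\eta_P(X)=\E_P\big[(1-h)(\eta_Q(X)-Y)\mid X\big].
\]
By Jensen's inequality, the predictor $\eta_Q$ has excess risk at most $\E_P(1-h)^2\le\chi^2$. Its regret is no larger.

For the last bound, identify deterministic estimators with the points $f$ of $F=[0,1]^{\mathcal Z^n\times\mathcal X}$. For an admissible $P$ and $m\in[M]$, the function
\[
r_{P,m}(f)=\E_P\,\R[f(\D,\cdot)]-\E_P\,\R[\A_m(\D)]
\]
is continuous and convex. Draw $(P,B)$ from a finitely supported prior, and then draw $\D$ and $O_0=(X_0,Y_0)$ from $P$. Choose $f(\D,X_0)=\E[Y_0\mid\D,X_0]$. The prediction $\A_B(\D)(X_0)$ is a function of $(\D,X_0,B)$, so its expected loss is at least that of $\E[Y_0\mid\D,X_0,B]$. Therefore
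\begin{align*}
\E\,r_{P,B}(f)&\le\E\big(\E[Y_0\mid\D,X_0,B]-\E[Y_0\mid\D,X_0]\big)^2\\
&\le\tfrac12I(B;Y_0\mid\D,X_0)\le\tfrac12I(B;O_0\mid\D).
\end{align*}
The second line uses Pinsker's inequality and then the chain rule. By Lemma~\ref{lem:info} and $\log M\ge\log2$, the right side is at most $2\chi\log M/\sqrt n$. Lemma~\ref{lem:sion} gives a single estimator that satisfies this bound for all $P$ and $m$.

\paragraph{Lower bound.}
Take $k$ from Lemma~\ref{lem:window}, and use the model preceding that lemma with $N=M^{k+1}$ features. Split the features into $M$ blocks of size $M^k$. Let $\A_m$ be the Bayes estimator for the uniform prior on block $m$, with uniform weights if all likelihoods in the block vanish.

Let $j^*$ be uniform on $[N]$. By \eqref{eq:bayes}, every estimator has average excess risk at least $r^2b(M^{k+1})/4$. The learner whose block contains $j^*$ has average excess risk $r^2b(M^k)/4$. Hence, for every estimator, there is a $j$ such that under $P_j$
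\begin{equation}\label{eq:lower}
\Reg(\hat g)\ge\frac{r^2}{104}\min\Big\{1,\frac{\log M}\sigma\Big\}.
\end{equation}
The covariates are uniform under every $P_j$, so knowing their law does not help. It remains to choose $\xi$ and $Q$.

\emph{Case $\chi\le1$.} Let $\xi\in\{-1,1\}$ have mean $r=\chi/2$. Under $Q$, let $X$ be uniform and let $Y$ be an independent fair coin. Then $\chi^2(Q\|P_j)=r^2/(1-r^2)\le\chi^2$. Here $\iota=\log(1+r\xi)$, whose standard deviation is $\sqrt{1-r^2}\,\mathrm{artanh}(r)\le r$. So $\sigma\le r\sqrt n$, and the right side of \eqref{eq:lower} is at least $\frac1{416}\min\{\chi^2,\chi\log M/\sqrt n\}$.

\emph{Case $1<\chi\le\infty$.} Let $\xi\in\{0,1\}$ with $\PP(\xi=0)=\alpha=1/(1+\chi^2)$, so that $r=1-\alpha\ge1/2$. Under $Q$, let $X$ be uniform and $Y=1/2$. Then $\chi^2(Q\|P_j)=1/\alpha-1=\chi^2$. Here $\iota=\xi\log2$, so $\sigma\le\sqrt{n\alpha}\le\sqrt n/\chi$. The right side of \eqref{eq:lower} is at least $\frac1{416}\min\{1,\chi\log M/\sqrt n\}$. This proves Theorem~\ref{th:minimax}.

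\paragraph{Stability of the learners.}
Consider the case $\chi\le1$. Let $\pi$ be the posterior of a learner on any sample, and let $\pi'$ be its posterior after one more point $(x,y)$. Put $v=2y-1$ and $\bar x=\sum_j\pi_jx_j$. Then $\pi'_j=\pi_j(1+rvx_j)/(1+rv\bar x)$, so that
\[
\sum_j|\pi'_j-\pi_j|=\frac{r(1-\bar x^2)}{1+rv\bar x}\le2r.
\]
The predictions move by at most $r^2$, and the loss by at most $2r^2=\chi^2/2$. The regression functions take values in $[1/4,3/4]$. Choosing $\chi=\sqrt{2\beta}$ proves Corollary~\ref{cor:stable}. \qed

\subsection{Proof of Theorems~\ref{th:refill} and~\ref{th:labels}}\label{app:refill}

\paragraph{Theorem~\ref{th:refill}.}
Fix $m$. For $s\in\mathcal Z^n$, let $\hat w(s)$ be the random output of refilled CV started at $s$. With $O\sim P$ independent of $\hat w(s)$, put
\[
\psi(s)=\E\Big[\mix_\lambda\Big(\hat w(s),\big(\ell(\A_j(s),O)\big)_j\Big)-\ell(\A_m(s),O)\Big]\in[-1,1].
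\]
We must bound $\E\psi(\D)$.

Run the procedure for $K+1$ steps, and apply Lemma~\ref{lem:last} with $S_t=\D_t$. The laws of $\D_0$ and $\D_1$ are within total variation $\tau$ by definition. Given the first chosen position, the removed point $Z_1$ has law $P$ and is independent of $\D_1$. Since this law does not depend on the position, $Z_1$ is independent of $\D_1$ and of all later steps. Given $\D_1$, the vector $W(c_2,\dots,c_{K+1})$ has the law of $\hat w(\D_1)$. The left side in Lemma~\ref{lem:last} is therefore exactly $\E\psi(\D_1)$. Hence
\[
\E\psi(\D)\le\E\psi(\D_1)+2\tau\le\Delta/\lambda+2\tau.
\]
This holds for every $m$, which proves the theorem. \qed

\paragraph{Theorem~\ref{th:labels}.}
Let $S_0\sim P^{n+1}$, and run the relabeling steps of Section~\ref{sec:applications} for $K+1$ rounds. The list $S_1$ has $n$ independent entries with law $P$ and one entry with law $P_X\otimes\nu$, at a uniform position. By Fact~\ref{fact:hide}, its law is within $\chi/(2\sqrt{n+1})$ of that of $S_0$.

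Call $(X,Y)$ the point chosen in the first round, and call $\D$ the other $n$ points in their original order. The position, the point and $\D$ are independent, with $(X,Y)\sim P$ and $\D\sim P^n$. We have $c_1(m)=\ell(\A_m(\D),(X,Y))$. Moreover, $S_1$ is $\D$ with $(X,\tilde Y)$ inserted at a uniform position. Thus $W(c_2,\dots,c_{K+1})$ is exactly the vector $\hat w(X)$ that the procedure computes for the query $X$. Lemma~\ref{lem:last} gives
\[
\E\,\mix_\lambda\big(\hat w(X),c_1\big)\le\min_m\E\,\R[\A_m(\D)]+\Delta/\lambda.
\]
The two claims follow from items (a) and (b) of Lemma~\ref{lem:mix}. \qed

\end{document}
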